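# The Price of Bellman's Principle in Multi-turn Reinforcement Learning from Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-based Reinforcement Learning (RL), an optimal policy can be computed one decision at a time, and it remains optimal from every state. We determine how much of this survives when policies are judged by preferences between complete conversations of $H$ turns. The Nash policy wins at least half of its comparisons from the initial state. We first prove that every turn-level method can be held to a win rate of $e^{-\Omega(H)}$, even under a single Bradley–Terry rater. We then find the best win rate that any policy can guarantee from all states at once. It is $\Theta(1/\sqrt H)$ for one rater, $\widetilde\Theta(1/\sqrt{H\min\{k,H\}})$ for $k$ raters, and $\Theta(1/H)$ for arbitrary preferences. For Bradley–Terry populations with rewards in $[0,R]$ it is $\widetilde\Theta(1/\sqrt R)$, with no restriction on the horizon or the population size. This is quadratically better than the guarantee of reward maximization. One algorithm attains all these rates and gives up an arbitrarily small constant of the Nash guarantee at the initial state.

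## 1 Introduction

Conversational agents are trained and evaluated by comparison. A rater sees two transcripts and says which is better. Nash learning from human feedback (Munos et al., 2024) makes this the objective: it seeks a policy that wins at least half of its comparisons against every rival.

Shani et al. (2024) extended this objective to conversations with a stochastic user. Their algorithm, MTPO, scores an action against an opponent that restarts from the beginning of the conversation. Their central hypothesis, supported by experiments, is that such conversation-level optimization is superior to comparing continuations of a shared prefix. They conjecture that one reason is the locality of the latter comparisons. In motivating MTPO, they also ask that an optimal policy be preferred within the subtree of each state, although their theorems concern the initial state only.

These are the two halves of Bellman's principle. Can some turn-level method, however sophisticated, match conversation-level optimization? And can any policy remain competitive throughout a conversation? The second question arises whenever an agent is compared with a rival that takes over from an intermediate turn.

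**Contributions.** We answer both questions with matching bounds.

First, we prove a worst-case form of the hypothesis of Shani et al. (Section 3). Every rule that chooses an action from the subtree below the current state can be held to a win rate of $3e^{-H/22}$, where the Nash policy gets $1/2$. This holds with unlimited data, two actions and a single Bradley–Terry (BT) rater. Up to the constant in the exponent, no turn-level rule has a better guarantee than uniformly random play.

Second, we determine the best win rate that can be guaranteed from every state (Sections 4 and 5).

| Preference model | Optimal worst-case guarantee |
|---|---|
| One rater | $\Theta(1/\sqrt H)$ |
| $k$ raters | $\widetilde\Theta\big(1/\sqrt{H\min\{k,H\}}\big)$ |
| Arbitrary preferences | $\Theta(1/H)$ |
| BT raters with rewards in $[0,R]$, unrestricted $k$ and $H$ | $\widetilde\Theta(1/\sqrt R)$ |

Here $\widetilde\Theta$ hides logarithmic factors in $H$ or $R$. In particular, with one noiseless rater, a fixed rival can beat every policy almost always at a random turn of that policy's own conversations. All the positive results come from one algorithm, *lazy replanning*, which uses only the aggregate preference model and the transitions.

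**Related work.** The Nash objective goes back to maximal lotteries (Fishburn, 1984) and von Neumann winners (Dudík et al., 2015). Multi-turn algorithms include those of Wang et al. (2023), Swamy et al. (2024), Shani et al. (2024) and Wu et al. (2025). Their guarantees compare policies run from the initial state. Comparing rollouts from a shared state is the basis of preference-based policy iteration (Fürnkranz et al., 2012). Populations of BT raters are studied by Gölz et al. (2025).

The qualitative failure of Bellman's principle outside expected utility is classical (Hammond, 1988; Machina, 1989; Huntley and Troffaes, 2011). Our turn-level rules are the *consequentialist* rules of that literature. Gilbert et al. (2015) treat pairwise preferences in Markov decision processes. Carr et al. (2024) give conditions for a policy to be optimal from every history, and an example where none is. Closest in aim, Jaffray (1998) and Jeantet et al. (2012) compute compromises between the objectives of successive decision nodes. To our knowledge, the best possible compromise for pairwise preferences has not been quantified before.

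Our algorithm shares the idea of switching policies with small probability with conservative policy iteration (Kakade and Langford, 2002). Our hard instances use the intransitivity of comparisons between random variables (Steinhaus and Trybuła, 1959) and backward unraveling as in the centipede game (Rosenthal, 1981).

## 2 Preliminaries

**Markov decision process.** We use the finite model of Shani et al. (2024), with a fixed context. At turn $h\in[H]$ the agent observes $x_h$, chooses an available action $y_h$, and moves to $x_{h+1}\sim p(\cdot\mid x_h,y_h)$. A state is the whole transcript, so the states form a tree rooted at $x_1$. A *lottery* is a distribution over final states. We write $\pi_x$ for the lottery obtained by running policy $\pi$ from $x$, and $\Pi_x$ for the set of these lotteries. This set is compact and convex (see Shani et al., 2024, Appendix A).

**Preferences.** A preference model gives the probability $\mathcal P(z\succ z')=1-\mathcal P(z'\succ z)$ that final state $z$ is preferred to $z'$. It extends bilinearly to lotteries.

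A *rater* assigns each final state a random real score with a continuous distribution. Let $U_i(\rho)$ be the score that rater $i$ gives to $z\sim\rho$. A *$k$-rater model* has the form
$$\mathcal P(\rho\succ\rho')=\sum_{i=1}^k\theta_i\Pr[U_i(\rho)>U_i(\rho')],$$
where $\theta$ is a probability vector and the two scores are independent. There are two main examples.

- A *BT rater* has score $r_i(z)$ plus standard Gumbel noise. It prefers $z$ to $z'$ with probability $1/(1+e^{r_i(z')-r_i(z)})$.
- A *noiseless rater* follows a ranking and breaks ties with a fair coin. Its score is an integer rank plus uniform noise on $[0,1]$.

## 3 Turn-level and conversation-level optimization

The *win rate* of $\pi$ at $x$, and its *every-turn win rate*, are
$$w_\pi(x)=\min_{\rho\in\Pi_x}\mathcal P(\pi_x\succ\rho),\qquad w(\pi)=\min_x w_\pi(x).$$
Both are at most $1/2$. A Nash policy is one with $w_\pi(x_1)=1/2$.

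**Definition 3.1.** A *turn-level rule* computes the action distribution at each state $x$ as a function of $x$, the subtree below $x$ with its transitions, and the restriction of $\mathcal P$ to final states below $x$.

The function is arbitrary. The definition covers the exact tabular version of any single-turn method applied to comparisons between continuations of $x$. These continuations may come from a fixed reference policy, as in the *single-turn-value* baselines of Shani et al., or from the rule's own later decisions. For one BT rater, it also covers dynamic programming on the expected true reward. It excludes MTPO, whose opponent leaves the subtree.

**Theorem 3.2.** *For every turn-level rule and every $H$, there is an instance with two actions and one BT rater in which the resulting policy satisfies*
$$w_\pi(x_1)\le 3e^{-H/22}.$$
*The same holds with one noiseless rater.*

With two actions, uniform play satisfies $\pi_x\ge2^{-H}\rho$ for every $\rho\in\Pi_x$, so its win rate is at least $2^{-H-1}$. The best guarantee of a turn-level rule is therefore $e^{-\Theta(H)}$.

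*Proof sketch.* Offer the rule a choice between two subtrees, one with better successes and one with a smaller risk of failure. The rule must choose without knowing whether the lesser successes will be good enough against outcomes outside its subtree. We settle this afterwards, to its disadvantage. Doing so at all risk levels together costs the rule a constant factor per turn (proof in Appendix A).

**The Nash policy in mid-conversation.** Conversation-level optimization repairs the win rate at the initial state, but gives no guarantee one turn later.

**Lemma 3.3.** *For every $\varepsilon\in(0,1)$ there is an instance with $H=2$ and one noiseless rater in which every Nash policy has $w_\pi(x_2)\le\varepsilon$ with probability at least $1-\varepsilon$.*

Reward maximization is also vulnerable. For $R\ge2$, it prefers a gamble that pays $R$ with probability $2\ln R/R$, and $0$ otherwise, to a sure reward of $\ln R$. Its BT win rate is then at most $(2\ln R+1)/R$.

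## 4 An algorithm for the every-turn objective

**Lazy replanning.** The agent carries a policy $\sigma$, which we call its *plan*. At each turn it asks whether some rival would beat it almost surely. If so, with a small probability $a\in(0,1/2]$, it adopts the Nash policy of the game *restricted to those rivals*. It then draws an action from its plan.

Formally, we define by backward induction the lottery $D(x,\sigma)$ produced by an agent that enters $x$ with plan $\sigma$. At a final state it is a point mass. At any other state, let
$$D^0(x,\sigma)=\mathbb E_{y\sim\sigma(\cdot\mid x),\,x'\sim p(\cdot\mid x,y)}D(x',\sigma)$$
be the lottery produced if the plan is kept at this turn. The set of dangerous rivals is
$$K(x,\sigma)=\{\rho\in\Pi_x:\ \mathcal P(D^0(x,\sigma)\succ\rho)\le a/8\}.$$
If it is empty, set $D(x,\sigma)=D^0(x,\sigma)$. Otherwise it is a nonempty compact convex set, and the minimax theorem gives a policy $\nu$ with
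$$\nu_x\in K(x,\sigma),\qquad \mathcal P(\nu_x\succ\rho)\ge\tfrac12\quad\text{for all }\rho\in K(x,\sigma).\tag{1}$$
Fix one such $\nu$ and set
$$D(x,\sigma)=(1-a)D^0(x,\sigma)+aD^0(x,\nu).\tag{2}$$
The agent's behavior defines an ordinary policy (Appendix B.1).

**Theorem 4.1.** *Let $\varepsilon\in(0,1/4]$, and run lazy replanning from any initial plan $\sigma$ with*

1. *$a=\varepsilon/H$, for an arbitrary preference model;*
2. *$a=\sqrt{\varepsilon/(kH)}$, for a $k$-rater model; or*
3. *$a=\min\{\varepsilon/25,\sqrt{\varepsilon/(128(R+2))}\}$, for any number of BT raters with rewards in $[0,R]$.*

*The resulting policy $\pi$ satisfies*
$$w(\pi)\ge\frac a{16},\qquad \mathcal P(\pi_{x_1}\succ\rho)\ge\mathcal P(\sigma_{x_1}\succ\rho)-\varepsilon\quad\text{for every lottery }\rho.$$

Starting from a Nash policy thus gives $w_\pi(x_1)\ge1/2-\varepsilon$ together with the every-turn guarantee.

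The difficulty is that a new plan may itself be abandoned later. We measure the resulting damage by the *shortfall*
$$\ell(x,\sigma)=\max_z\big[\mathcal P(\sigma_x\succ z)-\mathcal P(D(x,\sigma)\succ z)\big],\qquad\Lambda=\sup_{x,\sigma}\ell(x,\sigma),$$
where $z$ ranges over all final states. Theorem 4.1 follows from two lemmas (proofs in Appendix B).

**Lemma 4.2.** *If $\Lambda\le1/4$, then $w(\pi)\ge a/16$.*

**Lemma 4.3.** *The shortfall satisfies:*

1. *$\Lambda\le aH$ for every preference model;*
2. *$\Lambda\le ka^2H/2$ for $k$ raters;*
3. *$\Lambda\le a/16+64a^2R$ for BT raters with rewards in $[0,R]$, if $a\le1/100$ and $a^2(R+2)\le1/512$.*

*Proof sketch.* A switch has probability $a$, and the new plan loses to the old behavior with probability $O(a)$. Each rater compares real scores, so the direct damage is only $O(a^2)$. Part 2 follows by tracking approximate stochastic dominance for each rater. For part 3, we charge the damage to a concave potential of size $O(R+1/a)$. A rival that wins almost surely either has a much larger mean reward or sits just above the agent's scores. The potential gains a constant in both cases. Concavity ensures that the user's random replies cannot undo this gain.

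**Computation.** Problem (1) is the unregularized game of Shani et al. with one added linear constraint, so it is a linear program over occupancy measures. At most $2^H$ plans arise at each state. If the tree has $N$ states and at least two actions at each non-final state, the algorithm solves at most $N2^H\le N^2$ such programs.

## 5 Limits of the every-turn objective

We now show that no policy improves on these rates beyond logarithmic factors (proofs in Appendix C). All instances have at most two actions per state, and $C$ is an absolute constant.

**Theorem 5.1.** *Let $H\ge2$, $k\ge1$ and $R\ge2$. In each of the following cases there is an instance in which every policy $\pi$ satisfies the stated bound.*

1. *One noiseless rater and horizon $H$: $\;w(\pi)\le5/\sqrt H$.*
2. *At most $k$ noiseless raters and horizon $H$: $\;w(\pi)\le C\Big(\sqrt{\frac{\ln H}{kH}}+\frac{\ln^2H}{H}\Big)$.*
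3. *One BT rater with rewards in $[0,R]$: $\;w(\pi)\le C\ln R/\sqrt R$.*

A BT rater with reward $\lambda$ times the rank agrees with a noiseless rater to within $e^{-\lambda}$. All our bounds for noiseless raters therefore hold for BT raters, up to an arbitrarily small additive term.

*Proof sketch.* A seller receives decreasing offers, and each refusal brings a chance of about $c^2$ of a sale at full price. To win with probability $c$ against accepting now, the seller must accept with probability about $c$ at every turn. It then almost never gets full price, while a rival that waits about $1/c^2$ turns usually does. With $k$ raters, the same device disappoints one chosen rater in about $1/(kc^2)$ turns. We then double the number of disappointed raters every $\widetilde O(1/c)$ turns.

For the two extreme preference models, the obstruction also appears at typical states. Let
$$\overline w(\pi)=\frac1H\sum_{h=1}^H\mathbb E_{\pi,p}[w_\pi(x_h)]$$
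be the win rate at a uniformly random turn of a conversation generated by $\pi$. Clearly $w(\pi)\le\overline w(\pi)$.

**Theorem 5.2.** *For every $H\ge2$ there are instances in which every policy satisfies:*

1. *$\overline w(\pi)\le3/(2H)$, with a general preference model and deterministic transitions;*
2. *$\overline w(\pi)\le2\sqrt{(1+\ln H)/H}$, with one noiseless rater.*

*In both, the rival is independent of $\pi$: it plays action $1$ at the turn where it takes over, and action $0$ afterwards.*

**Remark 5.3 (Regularization).** Let the reference policy play action $1$ with probability $1/H$ at every turn. The rival's KL-divergence from it is at most $1+\ln H$. Passing to the $\alpha$-regularized preference of Shani et al. therefore adds at most $\alpha(1+\ln H)$ to both bounds.

**Limitations.** Our results are worst-case and tabular, and the algorithm assumes known preferences and transitions. The constants are not optimized, so the rates are informative only for large $H$ or $R$. Logarithmic gaps remain for $k$ raters and for bounded rewards, and we do not determine the joint dependence on $H$, $k$ and $R$. The BT version of Theorem 3.2 uses very large rewards. The best guarantee of a turn-level rule under bounded rewards remains open.

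# Appendix

## A Proofs for Section 3

### A.1 Failure of turn-level rules (proof of Theorem 3.2)

Fix the rule. Use the tree with two actions at each non-final state and two successors of each state-action pair. A pair at turn $H-n$ has *height* $n$.

A *gadget with margin $g>0$* at a pair $v$ specifies the transitions from $v$ onward and the rewards of the final states below $v$. Each reward is either at most $0$ (*bad*) or at least $g$ (*good*). The gadget determines the rule's decisions below $v$. These decisions do not change if a constant is added to all its rewards, because its internal preferences do not change. Let $F$ be the probability that the rule ends in a good state from $v$. Let $\delta$ be the minimum, over policies, of the probability of ending in a bad state.

**Claim.** For every pair $v$ of height $n$, every integer *index* $j\ge0$ and every $g>0$, there is a gadget with margin $g$ such that
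$$\delta\le2^{-j},\qquad F\le(17/18)^n(9/8)^j.$$

If $j=0$, give every final state reward $0$. If $n=0$ and $j\ge1$, give every final state reward $g$. Otherwise we use induction on $n$, and write $\varphi=(17/18)^{n-1}(9/8)^j$.

Let $x,x'$ be the successors of $v$, and let $y_1,y_2$ be the actions at $x$. At $(x,y_2)$ place a gadget $G_2$ with index $j$ and margin $g$. Let $m\ge0$ be an upper bound on its rewards. At $(x,y_1)$ place a gadget $G_1$ with index $j-1$ and margin $m+g$. The subtree of $x$ is now specified, so the probability $q$ with which the rule plays $y_1$ is determined.

*Case $q\ge1/2$.* Set $p(x\mid v)=1$, and complete the subtree of $x'$ with zero rewards and arbitrary transitions. Playing $y_2$ shows that $\delta\le2^{-j}$. Moreover,
$$F\le q\cdot\tfrac89\varphi+(1-q)\varphi\le\tfrac{17}{18}\varphi.$$

*Case $q<1/2$.* Subtract $m$ from all rewards below $x$. The rule's decisions there are unchanged, but the only good states below $x$ are now the good states of $G_1$. At both actions of $x'$ place gadgets with index $j+1$ and margin $g$. Set $p(x\mid v)=1/3$. Then
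$$\delta\le\tfrac13\,2^{1-j}+\tfrac23\,2^{-j-1}=2^{-j},\qquad F\le\left(\tfrac13\cdot\tfrac12\cdot\tfrac89+\tfrac23\cdot\tfrac98\right)\varphi=\tfrac{97}{108}\varphi\le\tfrac{17}{18}\varphi.$$
This proves the claim.

At both actions of $x_1$ place gadgets with $n=H-1$, $j=\lceil n/15\rceil$ and $g=H$. A bad state beats a good one with probability at most $e^{-H}$. Against the rival that minimizes the probability of a bad state, we get
$$w_\pi(x_1)\le(17/18)^n(9/8)^j+2^{-j}+e^{-H}\le\tfrac{17}8e^{-n/22}+e^{-H}\le3e^{-H/22}.$$
Here we used that $\ln\frac{18}{17}-\frac1{15}\ln\frac98$ and $\frac1{15}\ln2$ both exceed $\frac1{22}$. The same argument applies to the noiseless rater that ranks by reward. ∎

### A.2 The Nash policy after one turn (proof of Lemma 3.3)

The first action is forced, and the user replies with a uniform $j\in[n]$. The agent then either takes an outcome of rank $2j$ or gambles. The gamble gives rank $2n+1$ with probability $\varepsilon$ and rank $2j-1$ otherwise.

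Let $\pi$ be a Nash policy, and let $u(s)$ be the probability that rank $s$ beats $\pi_{x_1}$. Since $\pi$ is a best response to itself, it maximizes the expectation of $u$ after each reply. Ranks $2j$ and $2j-1$ have total probability at most $1/n$, so $u(2j)-u(2j-1)\le1/(2n)$. Every outcome following a reply $j'>j$ beats rank $2j-1$ and at best ties rank $2n+1$. Hence $u(2n+1)-u(2j-1)\ge(n-j)/(2n)$.

Thus $\pi$ gambles whenever $\varepsilon(n-j)>1$. It then beats the sure outcome with probability $\varepsilon$. For large $n$, this covers at least a $1-\varepsilon$ fraction of the replies. ∎

## B Proofs for Section 4

Define $\ell^0(x,\sigma)$ like $\ell(x,\sigma)$, with $D^0$ in place of $D$. If $x'$ is the next state under $\sigma$, then
$$\big(D^0(x,\sigma),\sigma_x\big)=\mathbb E\big(D(x',\sigma),\sigma_{x'}\big),\qquad\text{so}\qquad\ell^0(x,\sigma)\le\mathbb E\,\ell(x',\sigma).\tag{3}$$
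When $K(x,\sigma)$ is nonempty, we write $A=D^0(x,\sigma)$, $B=D^0(x,\nu)$ and $D=(1-a)A+aB$. By (1),
$$\mathcal P(A\succ\nu_x)\le a/8.\tag{4}$$
For rater models, let $S_i(\rho,t)=\Pr[U_i(\rho)>t]$.

### B.1 From shortfall to win rate (proof of Lemma 4.2)

Fix $x$, $\sigma$ and $\rho\in\Pi_x$. If $\rho\notin K(x,\sigma)$, then
$$\mathcal P(D(x,\sigma)\succ\rho)\ge(1-a)a/8\ge a/16.$$
If $\rho\in K(x,\sigma)$, then (1)–(3) give
$$\mathcal P(D(x,\sigma)\succ\rho)\ge a\,\mathcal P(B\succ\rho)\ge a(1/2-\Lambda)\ge a/4.$$

We turn the agent into a policy as in Kuhn (1953). Let $\beta_{x_1}$ be the point mass on the initial plan. Given a distribution $\beta_x$ over plans, let $\pi(\cdot\mid x)$ be the law of the agent's action when it enters $x$ with a plan drawn from $\beta_x$. For a successor $x'$ of $(x,y)$, let $\beta_{x'}$ be the conditional law of the updated plan given $y$. If $\pi(y\mid x)=0$, choose any point mass.

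The user's reply is independent of the plan given $(x,y)$. Backward induction therefore gives $\pi_x=\mathbb E_{\sigma\sim\beta_x}D(x,\sigma)$ at every state. By linearity, $w_\pi(x)\ge a/16$. ∎

### B.2 General preferences and $k$ raters (proof of Lemma 4.3, parts 1 and 2)

The agent switches at least once with probability at most $aH$. By coupling, $D(x,\sigma)$ and $\sigma_x$ are within $aH$ in total variation. This proves part 1.

For part 2, fix a rater with $\theta_i\ge a^2H/2$. Set $d=a^2/(4\theta_i)$ and $b_h=(H+1-h)d\le1/2$. We show by backward induction that, for every state $x$ at turn $h$, every plan $\sigma$ and every $t$,
$$S_i(D(x,\sigma),t)\ge S_i(\sigma_x,t)-b_h.\tag{5}$$
This is trivial at final states. Assume it at turn $h+1$, and let $b=b_{h+1}$. By (3), it holds at $x$ for every plan, with $D^0$ in place of $D$ and $b$ in place of $b_h$. This settles the case of empty $K(x,\sigma)$.

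Otherwise, put
$$s=S_i(\sigma_x,t),\quad s'=S_i(\nu_x,t),\quad f=(s-b)_+,\quad f'=(s'-b)_+,\quad\Delta=f-f'.$$
We have $S_i(A,t)\ge f$ and $S_i(B,t)\ge f'$, so $S_i(D,t)\ge f-a\Delta$. It suffices to prove $a\Delta\le d$, and we may assume $\Delta>0$.

In that case $f=s-b$, $\Delta\le f$ and $\Delta\le s-s'\le1-s'$. Expanding $(f-\Delta)(1-s'-\Delta)\ge0$ gives
$$f(1-s')\ge\Delta(f+1-s'-\Delta)=\Delta(1-b+s-s'-\Delta)\ge\Delta/2.$$
On the other hand, (4) gives
$$\theta_if(1-s')\le\theta_i\Pr[U_i(A)>t\ge U_i(\nu_x)]\le a/8.$$
Hence $a\Delta\le a^2/(4\theta_i)=d$, which proves (5).

Averaging (5) over $t=U_i(z)$ shows that this rater contributes at most $\theta_iHd=a^2H/4$ to the shortfall. Each remaining rater contributes at most its weight, which is below $a^2H/2$. Summing over raters proves part 2. ∎

### B.3 A horizon-free bound (proof of Lemma 4.3, part 3)

Let $M=1/(32a)$. For lotteries $\rho,\rho'$, define
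$$\tau_i(\rho,t)=\min\Big\{\Pr[t-M<U_i(\rho)\le t],\ \frac{S_i(\rho,t)}a\Big\},\qquad\Phi(\rho)=\sum_i\theta_i\int_{\mathbb R}\tau_i(\rho,t)\,dt,$$
$$m(\rho)=\sum_i\theta_i\,\mathbb E_{z\sim\rho}r_i(z),\qquad\Psi(\rho,\rho')=\Phi(\rho)+32\big(m(\rho)-m(\rho')\big).$$
Each $\tau_i(\cdot,t)$ is a minimum of linear functions, so $\Psi$ is jointly concave. The first term of the minimum integrates to $M$, so $0\le\Phi\le M$. Consequently,
$$2a^2\Psi\le a/16+64a^2R\le1/4.\tag{6}$$
It suffices to prove by backward induction that, for every plan,
$$\ell(x,\sigma)\le2a^2\,\Psi(D(x,\sigma),\sigma_x).\tag{7}$$

At a final state, the left side is zero and the right side is nonnegative. Assume (7) at the successors of $x$. By (3) and concavity, every plan $\sigma'$ satisfies
$$\ell^0(x,\sigma')\le2a^2\,\Psi(D^0(x,\sigma'),\sigma'_x)\le1/4.\tag{8}$$
This settles the case of empty $K(x,\sigma)$. Suppose it is nonempty.

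*Step 1: growth of the shortfall.* If $U_i(A)>U_i(z)$, then $U_i(A)>U_i(\nu_x)$ or $U_i(\nu_x)>U_i(z)$. Together with (4), this gives $\mathcal P(A\succ z)-\mathcal P(\nu_x\succ z)\le a/8$ for every $z$. Since
$$\sigma_x-D=(\sigma_x-A)+a(A-\nu_x)+a(\nu_x-B),$$
we obtain from (8) that
$$\ell(x,\sigma)\le2a^2\Big[\Psi(A,\sigma_x)+\tfrac1{16}+a\Psi(B,\nu_x)\Big].\tag{9}$$

*Step 2: the gain from concavity.* Let
$$\gamma_i(t)=\tau_i(D,t)-(1-a)\tau_i(A,t)-a\tau_i(B,t)\ge0.$$
The two terms in the minimum defining $\tau_i(D,t)$ are at least
$$1-a-S_i(A,t)-\Pr[U_i(A)\le t-M]\qquad\text{and}\qquad S_i(B,t),$$
respectively. For $u,v\le1$ we have $\min\{u,v\}\ge u+v-1$. Using also $\tau_i(A,t)\le S_i(A,t)/a$ and $\tau_i(B,t)\le1$, we get
$$\gamma_i(t)\ge S_i(B,t)-2a-\frac{S_i(A,t)}a-\Pr[U_i(A)\le t-M].$$
The score $U_i(\nu_x)$ is a mixture of shifted Gumbel variables, so its density is at most $1$. Since $\gamma_i\ge0$, it follows that $\int\gamma_i\ge\mathbb E\gamma_i(U_i(\nu_x))$. Thus $\Gamma=\Phi(D)-(1-a)\Phi(A)-a\Phi(B)$ satisfies
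$$\Gamma\ge\mathcal P(B\succ\nu_x)-2a-\frac{\mathcal P(A\succ\nu_x)}a-\sum_i\theta_i\Pr[U_i(\nu_x)-U_i(A)\ge M].$$
By (8), $\mathcal P(B\succ\nu_x)\ge1/4$. With (4) and Markov's inequality, this yields
$$\Gamma\ge\tfrac18-2a-32a\sum_i\theta_i\,\mathbb E\big(U_i(\nu_x)-U_i(A)\big)_+.\tag{10}$$

*Step 3: the gain in mean reward.* A difference of independent standard Gumbel variables is logistic. For final states with $u=r_i(z)-r_i(z')\le R$, we therefore have
$$\frac{\mathbb E(U_i(z)-U_i(z'))_+}{\Pr[U_i(z)>U_i(z')]}=(1+e^{-u})\ln(1+e^u)\le\ln(1+e^u)+1\le R+2.$$
Using $v_+=v+(-v)_+$ and (4), we conclude that
$$\sum_i\theta_i\,\mathbb E\big(U_i(\nu_x)-U_i(A)\big)_+\le m(\nu_x)-m(A)+(R+2)a/8.\tag{11}$$

Finally, combine (10) and (11) with $a\Phi(A)\le1/32$:
$$\begin{aligned}\Psi(D,\sigma_x)-\Psi(A,\sigma_x)-a\Psi(B,\nu_x)&=\Gamma-a\Phi(A)+32a\big(m(\nu_x)-m(A)\big)\\&\ge\tfrac3{32}-2a-4a^2(R+2)\\&\ge\tfrac3{32}-\tfrac1{50}-\tfrac1{128}\ge\tfrac1{16}.\end{aligned}$$
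Together with (9), this proves (7). The lemma follows from (6). ∎

### B.4 Proof of Theorem 4.1

Each choice of $a$ is at most $1/2$ and meets the hypotheses of the corresponding part of Lemma 4.3. The resulting bounds on $\Lambda$ are $\varepsilon$, $\varepsilon/2$ and $\varepsilon/400+\varepsilon/2$. Thus $\Lambda\le\varepsilon\le1/4$, and Lemma 4.2 gives the first claim. The second follows from $\pi_{x_1}=D(x_1,\sigma)$ and $\ell(x_1,\sigma)\le\varepsilon$. ∎

## C Proofs for Section 5

Call a policy *$c$-safe* if $w(\pi)\ge c$. Its restriction to any subtree is again $c$-safe. No policy is $c$-safe for $c>1/2$, so we assume $c\le1/2$. Conversations that end early are padded with forced moves.

A *ladder* is a sequence of states, called rungs, at each of which the agent either exits or continues. Let $q_t$ be the policy's exit probability at rung $t$. Continuing from rung $t$ ends in a *jackpot* with probability $p_t$. Otherwise it leads to the next rung, or to the *end* of the ladder after the last rung. The probability $F_t$ of getting one of this ladder's jackpots from rung $t$ is zero at the end and satisfies
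$$F_t\le(1-q_t)(p_t+F_{t+1}).\tag{12}$$

### C.1 One rater (proof of Theorem 5.1, part 1)

We construct instances $G_j$ in which every $c$-safe policy has win rate at most $2^{-j}$ at the root. Let $G_1$ be a single final state.

Suppose $G_j$ is given and $v=2^{-j}\ge c$. Let $G_{j+1}$ be a ladder with
$$p_t=\bar p=\frac{c^2}{8v}\le\frac c8\qquad\text{and}\qquad n_j=\left\lceil\frac{\ln(4/v)}{\bar p}\right\rceil\text{ rungs}.$$
Each exit leads to a copy of $G_j$. The rater ties the new jackpots at the top and puts the end at the bottom. It ranks all outcomes of earlier copies above those of later copies, and keeps the ranking within each copy.

Fix a $c$-safe policy. At rung $t$, consider the rival that exits and then best-responds within the copy. If the policy continues, it wins only through a jackpot. Hence
$$c\le q_tv+F_t.$$
We claim that $F_t\le c/2$ for all $t$. If $F_{t+1}\le c/2$, then (12) gives $F_t\le3c/4$, so $q_t\ge c/(4v)$. Applying (12) again gives
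$$F_t\le c/2+\bar p-q_tc/2\le c/2.$$

At the root, the rival that never exits misses the jackpot with probability at most $v/4$. Against it, the policy wins with probability at most $v/4+F_1/2\le v/2$. This completes the construction.

For the first $j$ with $2^{-j}<c$, the instance $G_j$ has no $c$-safe policy. Its depth is at most
$$\frac{8\ln2}{c^2}\sum_{i\ge1}(i+2)2^{-i}+\log_2\frac1c=\frac{32\ln2}{c^2}+\log_2\frac1c\le\frac{25}{c^2}.$$
Take $c=5/\sqrt H$. ∎

### C.2 Several raters (proof of Theorem 5.1, part 2)

First let $k=2^L$, with equal weights. Our instances have a *common order* on final states, and each final state $z$ *offends* a set $J(z)$ of raters. Each rater prefers states that do not offend it to states that do, and otherwise follows the common order.

For a set $I$ of raters, an *$I$-trap with error $\eta$* is an instance such that:

- $J(z)\subseteq I$ for every final state;
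- some policy, the *bait*, offends nobody with probability at least $1-c/4$;
- every $c$-safe policy offends all of $I$ with probability at least $1-\eta$.

Let $n=\lceil(2/c)\ln(4(L+1)/c)\rceil$ and $\eta_0=e^{-cn/2}$, so that $(L+1)\eta_0\le c/4$.

*A trap for one rater $i$.* Let $\bar p=\min\{1,kc^2/2\}$. Take a ladder with $n$ rungs having $p_t=0$, followed by $n'=\lceil\ln(4/c)/\bar p\rceil$ rungs having $p_t=\bar p$. The exits and the end are final states that offend only $i$. Jackpots offend nobody. In the common order, earlier exits are higher, and all other final states lie below all exits. The bait never exits.

For a $c$-safe policy, the rival that exits at rung $t$ gives
$$c\le q_t/2+F_t/k.$$
Suppose $F_{t+1}\le(1-c)kc/2$. Then $p_t+F_{t+1}\le kc/2$, so $F_t\le kc/2$ and $q_t\ge c$. By (12), $F_t\le(1-c)kc/2$. Backward induction thus gives $q_t\ge c$ at every rung. The policy passes the first $n$ rungs with probability at most $\eta_0$, so this is an $\{i\}$-trap with error $\eta_0$.

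*Doubling.* Let $I$ and $I'$ be disjoint, and suppose both have traps with error $\eta\le c/4$. Take a ladder with $n$ rungs and no jackpots. Its end leads to the $I$-trap. Each exit leads to a copy of the $I'$-trap, with $I$ added to every offended set. This addition does not change any preference within the copy. The common order keeps the order within each part, puts earlier copies above later ones, and puts the $I$-trap last.

At any rung, consider the rival that exits and plays the bait of the copy. With probability at least $1-c/4$, its outcome offends exactly $I$. If a $c$-safe policy continues, its outcome is lower in the common order. That outcome offends all of $I$ except with probability at most $\eta$. When both events occur, every rater prefers the rival. Hence
$$c\le q_t+c/4+\eta,$$
and so $q_t\ge c/2$.

The policy therefore exits with probability at least $1-\eta_0$. It then offends all of $I\cup I'$ with probability at least $1-\eta$. The new bait continues to the end and plays the bait of the $I$-trap. We have built an $(I\cup I')$-trap with error $\eta+\eta_0$.

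*Conclusion.* After $L$ doublings we have a $[k]$-trap with error at most $c/4$. A $c$-safe policy would beat its bait with probability at most $c/2$, so no such policy exists. The depth is
$$(L+1)n+n'=O\left(\frac{L+1}c\ln\frac{L+1}c+\frac{\ln(1/c)}{kc^2}\right).\tag{13}$$
For general $k$, use $2^L$ raters, where $2^L$ is the largest power of two not exceeding $\min\{k,H\}$. Take
$$c=C\left(\sqrt{\frac{\ln H}{kH}}+\frac{\ln^2H}H\right).$$
Then $L+1$ and $\ln(1/c)$ are $O(\ln H)$, and the depth is at most $H$ for a large enough absolute constant $C$. ∎

### C.3 Bounded rewards (proof of Theorem 5.1, part 3)

Take $k=1$ in Appendix C.2. The instance is a single ladder with $N=O(\ln(1/c)/c^2)$ rungs and at most $2N+1$ final states. It has no $c$-safe policy.

Number the ranks from $0$, and give each final state the BT reward $\ln(1/c)$ times its rank. This changes every preference by at most $c$, so the BT instance has no $2c$-safe policy. Its reward range is $O(\ln^2(1/c)/c^2)$. This is at most $R$ when $c$ is a large enough constant multiple of $\ln R/\sqrt R$. ∎

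### C.4 Typical states (proof of Theorem 5.2)

*Part 1.* Final states are the action strings in $\{0,1\}^H$. For distinct strings, consider the first position at which they differ. The string with a $1$ there wins if it has no later $1$, and loses otherwise.

Suppose the policy ends in $z$. The rival that takes over at turn $h$ ends in $z^{(h)}=z_1\cdots z_{h-1}10\cdots0$. There are three cases.

- If $z_h=0$, then $z^{(h)}$ wins.
- If $h$ is the position of the last $1$ in $z$, then $z^{(h)}=z$ and they tie.
- Otherwise the strings first differ at the next $1$ of $z$. Then $z$ wins only if that $1$ is its last, which happens for at most one $h$.

Thus $\sum_h\mathcal P(z\succ z^{(h)})\le3/2$ for every $z$. Since $z^{(h)}$ is determined by $x_h$, taking expectations proves the claim.

*Part 2.* Let $\delta=\sqrt{(1+\ln H)/H}$. Action $0$ has no effect. Action $1$ at turn $h$ earns $2^{-h}$ and, independently with probability $\delta$, draws a complaint that costs $1$. The rater ranks conversations by their total.

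With probability $1-\delta$, the rival that takes over at turn $h$ adds exactly $2^{-h}$ to the current total. The earnings after turn $h$ sum to less than $2^{-h}$, and all earnings sum to less than $1$. So the policy matches or exceeds this total only if it plays $1$ at turn $h$ and draws no complaint from that turn onward.

The number of such turns is at most the length $W$ of the longest complaint-free run among the policy's plays of action $1$. The complaint indicators of successive plays can be drawn independently in advance. A union bound gives $\Pr[W\ge l]\le He^{-\delta l}$, and so
$$\mathbb EW\le\int_0^\infty\min\{1,He^{-\delta l}\}\,dl=\frac{1+\ln H}\delta.$$
Therefore $\overline w(\pi)\le\delta+\mathbb EW/H\le2\delta$. ∎
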